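\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{microtype}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\op}{\mathrm{op}}
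\newcommand{\smin}{\sigma_{\min}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\allowdisplaybreaks[3]
\title{\bfseries Complexity Lower Bounds for Log-Concave Sampling\\
with Exact Proximal Oracles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many proximal evaluations are needed to sample from $\pi(\dd x)\propto e^{-f(x)-g(x)}\dd x$ on $\R^d$, where $g$ is convex and $G$-Lipschitz. The algorithm may evaluate $\prox_{\lambda g}$ exactly, at adaptively chosen points and step sizes. Already for $f=\frac m2\norm{\cdot}^2$, where one evaluation returns the mode, we show that every randomized algorithm whose output law $\mu$ satisfies $\sqrt m\,W_2(\mu,\pi)\le1$ needs
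\[
  \widetilde\Omega\bigl(\sqrt d\,\bigr)
  \qquad\text{and}\qquad
  \widetilde\Omega\bigl((G/\sqrt m)^{2/3}\bigr)
\]
evaluations in the worst case. The first bound holds when $G/\sqrt m$ is a large enough polynomial in $d$, and the second when $d$ is a large enough polynomial in $G/\sqrt m$. Both extend to total variation. The first also holds for uniform sampling from a convex body given exact projections, and the second for estimating the mean of $\pi$. The proof encodes a Gaussian matrix in the volumes of the fibers of a convex set, and establishes a resolvent inequality that survives conditioning on the answers of an implicit oracle.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:introduction}

Posterior distributions with sparsity penalties or convex constraints have the composite form
\[
  \pi(\dd x)\propto\exp\{-f(x)-g(x)\}\dd x,\qquad x\in\R^d,
\]
with $f$ smooth and $m$-strongly convex, and $g$ convex but not differentiable. Proximal MCMC \citep{Pereyra2016,DMP2018} handles $g$ through the operator
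\[
  \prox_{\lambda g}(x):=\argmin_{y\in\R^d}\Bigl\{g(y)+\frac{\norm{y-x}^2}{2\lambda}\Bigr\}.
\]
Its best-known representative is the Moreau--Yosida unadjusted Langevin algorithm (MYULA). For $G$-Lipschitz $g$ and fixed model parameters, \citet{XZPoisson} proved that $\widetilde O(\varepsilon^{-4/3})$ MYULA iterations give accuracy $\varepsilon$ in $\sqrt m\,W_2$. They later reduced this to $\widetilde O(\varepsilon^{-1})$ \citep{XZLinear}. The first of these bounds has an explicit coefficient, which grows polynomially with $G$ and $d$.

In optimization there is no such coefficient. Given the proximal operator, minimizing $f+g$ takes as many iterations as minimizing $f$ alone, whatever $g$ and $d$ may be \citep{BT2009}. It is natural to hope that some proximal sampler has the same property. Two recent results support this hope. A smooth, well-conditioned target can be sampled with $d^{o(1)}$ first-order queries \citep{OpenAI2026,GuoEtAl2026}. Also, the dependence on $g$ can be removed when the proximal operator is replaced by a \emph{restricted Gaussian oracle}, which samples from the density proportional to $e^{-g(y)-\norm{y-x}^2/(2\lambda)}$ \citep{LST2021,LiuChewi2026}.

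We show that the hope fails by a polynomial margin, for every algorithm.

\paragraph{Main result.}
Take $f=\frac m2\norm{\cdot}^2$. The smooth part then has condition number one, and the mode of $\pi$ is $\prox_{g/m}(0)$. Allow the algorithm exact proximal evaluations at all step sizes, exact values and subgradients of $g$, and unlimited computation. Theorems~\ref{thm:dimension} and~\ref{thm:lipschitz} show that the number $N$ of oracle calls needed for $\sqrt m\,W_2(\mu,\pi)\le1$ satisfies
\[
  N\ge c\,\frac{\sqrt d}{\log d}
  \quad\text{if }\ \frac{G}{\sqrt m}\ge Cd^{5/4},
  \qquad\qquad
  N\ge c\,\frac{(G/\sqrt m)^{2/3}}{\log(G/\sqrt m)}
  \quad\text{if }\ d\ge\Bigl(\frac G{\sqrt m}\Bigr)^{C}.
\]
The target here is itself a restricted Gaussian distribution. Thus one call to a restricted Gaussian oracle can cost $\widetilde\Omega(\sqrt d)$ proximal evaluations. Theorem~\ref{thm:other} gives versions for total variation, for convex bodies, and for the posterior mean.

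\paragraph{Proof approach.}
We write $x=(z,y)$ with $z\in\R^k$, and construct a convex set whose fiber over $z$ is a product of balls with radii $b\pm(Az)_i$. Here $A$ is a hidden Gaussian matrix. The radii are affine in $z$, so projection onto the set is a well-conditioned problem in $z$, apart from a small fraction of active constraints. The logarithm of the fiber volume, in contrast, is strongly curved. In dimension $d\asymp k^2$, one sample of $z$ indicates whether the smallest singular value of $A$ is far below its typical size $1/k$.

It remains to show that $o(k/\log k)$ projections cannot decide this. An exact projection solves a nonlinear system in $A$, so it is not simulated by finitely many products with $A$. We instead compute the law of $A$ given the answers. It is a Gaussian law conditioned on a few matrix--vector products and tilted by Jacobian determinants. The logarithm of each determinant has a gradient of bounded operator norm. Gaussian integration by parts then shows that no transcript can rule out a very small singular value. For the bound in $G$, we replace the balls by neighborhoods of a convex set whose distance function is almost constant under Gaussian measure.

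We do not prove matching upper bounds, so the exponents $1/2$ and $2/3$ may not be final. Our oracle is the Euclidean proximal operator; variable-metric proximal operators are not covered. Section~\ref{sec:related} reviews earlier work, and Sections~\ref{sec:preliminaries}--\ref{sec:results} fix the model and state the theorems. Section~\ref{sec:main-proof} reduces them to two propositions, which are proved in Sections~\ref{sec:oracle} and~\ref{sec:targets}.

\section{Related Work}\label{sec:related}

\paragraph{Proximal Langevin algorithms.}
Proximal MALA \citep{Pereyra2016}, MYULA \citep{DMP2018}, projected Langevin Monte Carlo \citep{BEL2018}, and the proximal gradient Langevin algorithm \citep{SR2020} see $g$ only through its proximal operator and its values. Our lower bounds therefore apply to all of them. Xin and Zhang analyze MYULA by averaging the curvature of the Moreau envelope \citep{XZTrace,XZPoisson,XZLinear}. The second of these papers builds on the Poisson corrector of \citet{PW2026}. That line of work improves the dependence on $\varepsilon$ for one algorithm. We bound the dependence on $d$ and $G$ for all algorithms with the same oracle.

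\paragraph{High-accuracy composite sampling.}
For our choice of $f$, $\widetilde O(1+G^2/m)$ queries suffice in total variation \citep{GLL2022,FYC2023}. A number of function values polynomial in $d$, with logarithmic dependence on the other parameters, also suffices \citep{LV2007,LPST2026}. The composite samplers of \citet{LST2021}, \citet{MouEtAl2022}, and \citet{LiuChewi2026} assume a sampling oracle for $g$. Our results give a lower bound on the cost of implementing that oracle from the proximal operator.

\paragraph{Lower bounds for sampling.}
With gradient queries, Gaussian targets of condition number $\kappa$ require $\Omega(\min\{\sqrt\kappa,d\})$ queries \citep{CPLLN2024}. These instances become easy in our model. The proximal operator of a quadratic applies a resolvent, and rational approximation computes an inverse square root from polylogarithmically many resolvents \citep{HHT2008}. \citet{ZS2026} prove a first-order lower bound of $\exp(\Omega(\log^{1/3}d))$ for smooth well-conditioned targets, where no polynomial bound can hold \citep{OpenAI2026}. In optimization, proximal lower bounds are known for sums of functions with separate oracles \citep{WS2016}. Here there is a single unknown function, and minimization takes one call. We know of no published polynomial lower bound for sampling in this model.

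\paragraph{Sources of the techniques.}
\citet{BHSW2020} proved that the smallest eigenvalue of a Wishart matrix is hard to estimate from matrix--vector products. \citet{CPLLN2024} used the hardness of such matrices to prove lower bounds for sampling. We use the same hard distribution, but need a different argument because our oracle is implicit. Our change of variables is the one behind the Kac--Rice formula \citep{AW2009}. Integration by parts against a resolvent is a standard device of random matrix theory \citep{PS2011}. The set in Appendix~\ref{app:frozen} is a variant of the polytopes of large Gaussian perimeter constructed by \citet{Nazarov2003}.

\section{Preliminaries}\label{sec:preliminaries}

\subsection{Basic notation}

We write $\norm{\cdot}$ for the Euclidean norm, $B$ for the closed unit ball, and $W_2$ for the quadratic Wasserstein distance. For matrices, $\norm{\cdot}_\op$, $\norm{\cdot}_F$, and $\norm{\cdot}_*$ are the operator, Frobenius, and nuclear norms, so that $\abs{\ip MV}\le\norm M_\op\norm V_*$. The submatrix of $A$ with rows in $S$ is $A_S$, and $\smin(A_S)$ is the least of its $\abs S$ singular values. The letters $c,C$ stand for positive universal constants, not necessarily the same at each occurrence.

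We use two standard facts. A density proportional to $e^{-z^\top\Sigma^{-1}z/2}$ times a log-concave function has covariance at most $\Sigma$ \citep{BL1976}. If $Z$ has density proportional to $e^{-U}$ with $U:\R^k\to\R$ convex, then
\begin{equation}\label{eq:energy}
  \E U(Z)\le U(0)+\E\ip{\nabla U(Z)}{Z}=U(0)+k .
\end{equation}

\subsection{Proximal operators of distance functions}\label{sec:distance}

Let $K$ be a nonempty closed convex set with Euclidean projection $\Pi_K$. We call $g$ a \emph{penalty for $K$} if it is the indicator of $K$, or if $g=h(\dist(\cdot,K))$ for a known convex, nondecreasing, differentiable function $h:[0,\infty)\to[0,\infty)$.

The point $\Pi_K(x)$ determines all the information about $g$ that we allow. It gives $g(x)$ and, when it exists, the least-norm subgradient at $x$. Moreover, $\norm{x-y}\ge\abs{\dist(x,K)-\dist(y,K)}$, with equality on the segment from $x$ to $\Pi_K(x)$. Hence $\prox_{\lambda g}(x)$ lies on that segment and is found by a one-dimensional minimization involving only $h$.

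\subsection{Square Gaussian matrices}

Throughout, $k$ exceeds a large universal constant, and $\gamma$ is the law of a $k\times k$ matrix $A$ with independent $N(0,1/k)$ entries. Put
\[
  \sigma_*(A):=\min_{1\le\abs S\le k/1000}\smin(A_S).
\]
Define the sets of \emph{regular}, \emph{stiff}, and \emph{soft} matrices by
\begin{align*}
  \cG&:=\{A\text{ invertible}:\ \norm A_\op\le3,\ \sigma_*(A)\ge1/2\},\\
  \cH&:=\{A\in\cG:\ \norm{A^{-1}}_F^2\le10^4k^2\},\\
  \cS_s&:=\{A\in\cG:\ \smin(A)\le s/k\},\qquad 0<s\le1 .
\end{align*}
For $\tau>0$, set
\begin{equation}\label{eq:X}
  R_\tau:=(A^\top A+\tau^2I)^{-1},
  \qquad
  X_\tau:=\tau^2\tr R_\tau=\sum_{i=1}^k\frac{\tau^2}{\sigma_i(A)^2+\tau^2}.
\end{equation}
The variable $X_\tau\in[0,k]$ increases with $\tau$. It is a smoothed count of the singular values below $\tau$.

\begin{lemma}[Gaussian matrix estimates]\label{lem:gaussian}
We have $\gamma(\cG^c)\le e^{-k/100}$ and $\gamma(\cH)\ge4/5$. For $0<\tau\le1$,
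\begin{equation}\label{eq:moments}
  \E X_\tau^2\le(1+k\tau)^2,
  \qquad
  \E\norm{AR_\tau}_*\le\frac2\tau+2k\log\frac e\tau .
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:gaussian}. We also use the probability measure $\gamma^*$ proportional to $(1+X_{1/k}^2)\gamma$. By~\eqref{eq:moments}, every Borel set $\cE$ satisfies
\begin{equation}\label{eq:gamma-star}
  \E\bigl[(1+X_{1/k}^2)\mathbf 1_{\cE}\bigr]\le5\gamma^*(\cE).
\end{equation}

\section{Problem Setup and Standing Assumptions}\label{sec:setup}

The target is $\pi(\dd x)\propto e^{-f(x)-g(x)}\dd x$. A lower bound is strongest when $f$ is simplest, so we fix it as follows.

\begin{assumption}[Smooth component]\label{ass:f}
The function $f(x)=\frac m2\norm{x-x_0}^2$ is given to the algorithm. Except in Theorem~\ref{thm:other}(iii), $x_0=0$.
\end{assumption}

\begin{assumption}[Nonsmooth component]\label{ass:g}
The unknown function $g:\R^d\to\R$ is convex with Lipschitz constant at most $G$. By $G=\infty$ we mean instead that $g$ is the indicator of a closed convex set with nonempty interior.
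\end{assumption}

\begin{definition}[Proximal algorithm]\label{def:algorithm}
Given $x\in\R^d$ and $\lambda>0$, the \emph{proximal oracle} returns $\prox_{\lambda g}(x)$, $g(x)$, and the least-norm subgradient of $g$ at $x$ if there is one. All answers are exact. A \emph{proximal algorithm} chooses its queries, its stopping time, and its output as Borel functions of a random seed and of earlier answers. Its \emph{cost} is the supremum, over admissible inputs, of the expected number of oracle calls.
\end{definition}

Since $f$ is an isotropic quadratic, the oracle also evaluates the proximal operator of $f+g$. The substitution $x\mapsto\sqrt m\,x$ replaces $(m,G)$ by $(1,G/\sqrt m)$, so we take $m=1$ in the proofs.

\section{Main Results}\label{sec:results}

Call an algorithm \emph{$\varepsilon$-accurate} if its output law $\mu$ satisfies $\sqrt m\,W_2(\mu,\pi)\le\varepsilon$ for every $g$ in Assumption~\ref{ass:g}. We state the bounds for $\varepsilon\ge1$. The case $\varepsilon=1$ applies to every smaller tolerance as well.

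\begin{theorem}[Dependence on the dimension]\label{thm:dimension}
There are universal constants $c,C>0$ with the following property. Let $\varepsilon\ge1$, $d\ge C\varepsilon^2$, and $C\sqrt m\,d^{5/4}\le G\le\infty$. Every $\varepsilon$-accurate proximal algorithm has cost
\begin{equation}\label{eq:dimension}
  N\ge c\,\frac{\sqrt d/\varepsilon}{\log(\sqrt d/\varepsilon)} .
\end{equation}
\end{theorem}

\begin{theorem}[Dependence on the Lipschitz constant]\label{thm:lipschitz}
There are universal constants $c,C>0$ with the following property. Let $\varepsilon\ge1$ and $\Gamma:=G/(\sqrt m\,\varepsilon)$. If $C\le\Gamma<\infty$ and $d\ge\varepsilon^2\Gamma^C$, then every $\varepsilon$-accurate proximal algorithm has cost
\begin{equation}\label{eq:lipschitz}
  N\ge c\,\frac{\Gamma^{2/3}}{\log\Gamma}.
\end{equation}
\end{theorem}

\begin{theorem}[Other tasks]\label{thm:other}
Set $\varepsilon=1$.
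\begin{enumerate}[label=\textup{(\roman*)},itemsep=2pt]
\item Theorems~\ref{thm:dimension} and~\ref{thm:lipschitz} remain true if accuracy means total variation distance at most $1/3$ from $\pi$.
\item Let $d\ge C$. Suppose an algorithm has exact projections onto an unknown convex body $K$ with $B\subset K\subset Cd^{1/4}B$, and samples uniformly from $K$ within total variation distance $1/3$. Its cost satisfies~\eqref{eq:dimension}.
\item Under the hypotheses of Theorem~\ref{thm:lipschitz}, suppose a proximal algorithm returns $\widehat x$ with $\sqrt m\,\E\norm{\widehat x-\int x\dd\pi}\le c$ for every $x_0$ and $g$. Its cost satisfies~\eqref{eq:lipschitz}.
\end{enumerate}
\end{theorem}

\section{Proof of the Main Results}\label{sec:main-proof}

\subsection{The hard convex sets}

Set $b:=256/\sqrt k\le1$. For a nonempty closed convex set $F\subset\R^n$, write points of $\R^{k+2kn}$ as $x=(z,(y_i^+,y_i^-)_{i\le k})$, and define the closed convex set
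\begin{equation}\label{eq:body}
  K_A(F):=\bigl\{x:\ \norm z\le1,\quad
  \dist(y_i^\pm,F)\le b\pm(Az)_i\ \text{ for all } i\bigr\}.
\end{equation}
Its projection on the $z$ coordinates is
\[
  \cZ_A:=\{z\in\R^k:\ \norm z\le1,\ \norm{Az}_\infty\le b\}.
\]
For $q=(z^0,p^+,p^-)\in\R^{3k}$, put
\begin{align}
  \Psi_q(r)&:=\frac12\sum_{i=1}^k
  \bigl\{(p_i^+-b-r_i)_+^2+(p_i^--b+r_i)_+^2\bigr\},
  \label{eq:Psi}\\
  \mathsf z_A(q)&:=\argmin_{z\in\cZ_A}
  \Bigl\{\frac12\norm{z-z^0}^2+\Psi_q(Az)\Bigr\}.
  \label{eq:reduced}
\end{align}
The \emph{reduced oracle} is $\cO_A(q):=(\mathsf z_A(q),A\mathsf z_A(q))$.

\begin{lemma}[Reduction to $k$ variables]\label{lem:simulation}
Let $F$ and $\rho>0$ be known, and let $g$ be a penalty for $\rho K_A(F)$. A call to the proximal oracle of $g$ can be answered with one call to $\cO_A$.
\end{lemma}

\begin{proof}
By Section~\ref{sec:distance} and scaling, it is enough to project a point $(z^0,y)$ onto $K_A(F)$. Let $p_i^\pm=\dist(y_i^\pm,F)$. For fixed $z\in\cZ_A$, the distance from $y_i^\pm$ to $F+(b\pm(Az)_i)B$ is $(p_i^\pm-b\mp(Az)_i)_+$. The $z$ component of the projection is therefore $\mathsf z_A(q)$. The other components are projections onto sets that are known once $A\mathsf z_A(q)$ is known.
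\end{proof}

\subsection{The two technical inputs}

The first input says that the reduced oracle cannot tell stiff matrices from soft ones.

\begin{proposition}[Projections do not separate]\label{prop:oracle}
For each $s\in(0,1]$ there is $c_s>0$ such that the following holds for $k\ge1/c_s$. Let $\gamma^*(\cE)\le c_s$. No randomized algorithm making at most $c_sk/\log k$ calls to $\cO_A$ can output $Y\in[0,1]$ with
\begin{equation}\label{eq:test}
  \E[Y\mid A]\le0.45\ \text{ on }\cH\setminus\cE,
  \qquad
  \E[Y\mid A]\ge0.55\ \text{ on }\cS_s\setminus\cE .
\end{equation}
\end{proposition}

The second says that a sample can. For $\delta>0$, let
\[
  \phi(z):=\min\{1,(\norm z/\delta-1)_+\}.
\]
This function is $\delta^{-1}$-Lipschitz, vanishes for $\norm z\le\delta$, and equals one for $\norm z\ge2\delta$. A family of random vectors $Z_A\in\R^k$ is \emph{separating} if
\begin{equation}\label{eq:separating}
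  \E\phi(Z_A)\le0.1\ \text{ for }A\in\cH,
  \qquad
  \E\phi(Z_A)\ge0.9\ \text{ for }A\in\cS_s .
\end{equation}

\begin{proposition}[Samples separate]\label{prop:targets}
There are universal $\delta,s\in(0,1)$ such that the following statements hold for all large $k$.
\begin{enumerate}[label=\textup{(\alph*)},itemsep=2pt]
\item Let $K_A=K_A(\{0\})$ with a suitable $n\le Ck$. The $z$ marginals of the following three families are separating: the uniform law on $K_A$, and the laws proportional to $e^{-\norm x^2/2-g_A(x)}$, where $g_A$ is either the indicator of $K_A$ or a suitable $Ck^{5/2}$-Lipschitz penalty for $K_A$. Moreover, $\frac b4B\subset K_A\subset CB$ for $A\in\cG$.
\item There are $n\le k^C$, $F\subset\R^n$, and $\rho>0$, independent of $A$, and $Ck^{3/2}$-Lipschitz penalties $g_A$ for $\rho K_A(F)$, such that the $z$ marginals of the laws proportional to $e^{-\norm x^2/2-g_A(x)}$ are separating.
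\item For the penalties in \textup{(b)}, let $\bar z_A(\zeta)$ be the mean of $z$ under the target with $x_0=(\zeta,0)$. If $\zeta\sim N(0,I_k)$, then the family $\bar z_A(\zeta)$ is separating.
\end{enumerate}
\end{proposition}

\subsection{Proof of the Wasserstein lower bounds}

\begin{proof}[Proof of Theorems~\ref{thm:dimension} and~\ref{thm:lipschitz}]
Fix $\delta,s$ from Proposition~\ref{prop:targets} and $c_s$ from Proposition~\ref{prop:oracle}. Let
\[
  j:=\bigl\lceil 9\varepsilon^2/(c_s\delta^2)\bigr\rceil\le C\varepsilon^2 .
\]
For matrices $A_1,\dots,A_j$, consider $g(x)=\sum_{l\le j}g_{A_l}(x_l)$. Here $x_1,\dots,x_j$ are disjoint blocks of coordinates, and $g$ ignores any remaining coordinates.

For Theorem~\ref{thm:dimension}, use the penalties in (a) with $k=\lfloor c\sqrt d/\varepsilon\rfloor$. If $c$ is small, the blocks occupy at most $Cjk^2\le d$ coordinates. When $G<\infty$, the Lipschitz constant of $g$ is at most $C\sqrt j\,k^{5/2}\le Cd^{5/4}$. When $G=\infty$, we use the indicators.

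For Theorem~\ref{thm:lipschitz}, use the penalties in (b) with $k=\lfloor c\,\Gamma^{2/3}\rfloor$. The Lipschitz constant is at most $C\sqrt j\,k^{3/2}\le G$, and the blocks occupy at most $jk^C\le d$ coordinates. In both cases $g$ is admissible, and $k$ is as large as required if the constant in the theorem is large.

Given an $\varepsilon$-accurate algorithm of cost $N$, we build an algorithm for one unknown matrix $A$. Choose $l$ uniformly from $\{1,\dots,j\}$, set $A_l=A$, and draw the other matrices independently from $\gamma^*$. Run the sampler, answering its calls by Lemma~\ref{lem:simulation}, and return the $z$ component $\widehat z$ of block $l$.

Let $e(A)$ be the squared $W_2$ distance between the law of $\widehat z$ and the $z$ marginal of the target for $g_A$. For fixed $A_1,\dots,A_j$, the squared errors of the $j$ blocks sum to at most $\varepsilon^2$. If $A\sim\gamma^*$, the index $l$ is independent of $(A_1,\dots,A_j)$. Convexity of $W_2^2$ under mixtures therefore gives $\int e\dd\gamma^*\le\varepsilon^2/j$. By Markov's inequality,
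\[
  \cE:=\{A:\ e(A)>\delta^2/9\}
  \qquad\text{satisfies}\qquad
  \gamma^*(\cE)\le c_s .
\]
Outside $\cE$, the expectation of $\phi(\widehat z)$ is within $1/3$ of its value under the target.

Let $Y=\phi(\widehat z)$, but stop and set $Y=0$ if the sampler attempts more than $100N$ calls. This changes $\E[Y\mid A]$ by at most $0.01$. Since $0.1+1/3+0.01<0.45$, property~\eqref{eq:separating} implies~\eqref{eq:test}. Proposition~\ref{prop:oracle} gives $100N>c_sk/\log k$, which is the claimed bound.
\end{proof}

\subsection{Proof of the bounds for other tasks}

\begin{proof}[Proof of Theorem~\ref{thm:other}]
Use the preceding argument with $j=1$ and $\cE=\emptyset$. For (i), total variation error $1/3$ changes the expectation of $\phi$ by at most $1/3$. For (ii), use the uniform law in Proposition~\ref{prop:targets}(a). Take the product of $K_A$ with a unit ball in the unused coordinates, and rescale by $4/b\le Cd^{1/4}$. The required inclusions hold on $\cG$, which is all that~\eqref{eq:test} uses. For (iii), draw $\zeta\sim N(0,I_k)$ and run the estimator with $x_0=(\zeta,0)$. An expected error of at most $\delta/3$ changes the expectation of $\phi$ by at most $1/3$, so Proposition~\ref{prop:targets}(c) applies.
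\end{proof}

\section{Integration by Parts after Exact Projections}\label{sec:oracle}

This section proves Proposition~\ref{prop:oracle}. Fix $\tau\in(0,1]$, and abbreviate $R=R_\tau$ and $X=X_\tau$. We use the cutoff
\[
  \chi(A):=\min\bigl\{1,\ (4-\norm A_\op)_+,\ (4\sigma_*(A)-1)_+\bigr\}.
\]
It equals one on $\cG$, has compact support, and is $4$-Lipschitz in operator norm. For an integer $T\ge0$, define
\begin{equation}\label{eq:Xi}
  \Xi_T(A):=k(k-2T)\chi(A)-kX-\frac{X^2}{\tau^2}-(50T+4)\norm{AR}_* .
\end{equation}
This function of $A$ is bounded, because $X\le k$ and $\norm{AR}_*\le k/(2\tau)$. It decreases with $T$. We will show that $\E[w\,\Xi_{2T}]\le0$ whenever $w\in[0,1]$ is computed from $T$ calls to $\cO_A$.

\subsection{Two matrix estimates}

\begin{lemma}[Divergence of the resolvent field]\label{lem:divergence}
Let $P,Q$ be fixed orthogonal projections. The divergence of the field $V(A)=PARQ$ along the subspace $\{\Delta:\Delta=P\Delta Q\}$ is
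\begin{equation}\label{eq:divergence}
  \dv V=\tau^2\tr(P\widetilde R)\tr(QR)-\norm{PARQ}_F^2\le\frac{X^2}{\tau^2},
  \qquad
  \widetilde R:=(AA^\top+\tau^2I)^{-1}.
\end{equation}
\end{lemma}

\begin{proof}
Since $ARA^\top=I-\tau^2\widetilde R$, the derivative of $A\mapsto AR$ in direction $\Delta$ is
\[
  \Delta R-AR(\Delta^\top A+A^\top\Delta)R
  =\tau^2\widetilde R\Delta R-AR\Delta^\top AR .
\]
Take $\Delta=uv^\top$, where $u$ and $v$ range over orthonormal bases of the ranges of $P$ and $Q$. Pairing the derivative with $\Delta$ gives $\tau^2(u^\top\widetilde Ru)(v^\top Rv)-(u^\top ARv)^2$. Summing proves the identity. The inequality follows from $\tr\widetilde R=\tr R$.
\end{proof}

\begin{lemma}[Sensitivity of the Jacobian]\label{lem:jacobian}
Suppose $\chi(A)>0$ and $\nu\ge1$. Let $\Lambda$ be a fixed nonnegative diagonal matrix with at most $k/1000$ entries larger than $2$. Then
\[
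  \bigl\lVert\nabla_A\log\det(\nu I+A^\top\Lambda A)\bigr\rVert_\op\le50 .
\]
\end{lemma}

\begin{proof}
The gradient is $2\Lambda A(\nu I+A^\top\Lambda A)^{-1}$. For a unit vector $v$, the point $u=(\nu I+A^\top\Lambda A)^{-1}A^\top\Lambda v$ minimizes
\[
  \nu\norm u^2+(Au-v)^\top\Lambda(Au-v).
\]
Let $S=\{i:\Lambda_{ii}>2\}$. Because $\sigma_*(A)>1/4$, there is $u_0$ with $A_Su_0=v_S$ and $\norm{u_0}\le4$. Also $\norm{Au_0-v}\le17$. Comparing the objective at $u$ and $u_0$ yields $\nu\norm u^2\le16\nu+2\cdot17^2$, so $\norm u\le25$.
\end{proof}

The bound does not depend on the size of the exceptional entries of $\Lambda$. This is what will let us impose the constraint $\norm{Az}_\infty\le b$ exactly.

\subsection{Unconstrained implicit queries}

For $\vartheta>0$ and $\nu\ge1$, define
\begin{align*}
  \Psi_q^\vartheta(r)&:=\Psi_q(r)+\frac1{2\vartheta}\sum_{i=1}^k(\abs{r_i}-b)_+^2,\\
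  \mathsf u_A(q,\nu)&:=\argmin_{z\in\R^k}
  \Bigl\{\frac\nu2\norm z^2-\ip{z^0}{z}+\Psi_q^\vartheta(Az)\Bigr\}.
\end{align*}
The function $\Psi^\vartheta_q$ is convex, separable, $C^1$, and piecewise quadratic. Its second derivative in $r_i$ is at most $2$ when $\abs{r_i}<b$. By strong convexity, $\mathsf u_A(q,\nu)$ is continuous in $q$.

\begin{lemma}[Conditional resolvent inequality]\label{lem:core}
Fix $\vartheta>0$ and $\nu_1,\dots,\nu_T\ge1$. Let $A\sim\gamma$ and $z_t=\mathsf u_A(q_t,\nu_t)$, where $q_t$ is a continuous function of $(z_i,Az_i)_{i<t}$. Let $W\ge0$ be a bounded continuous function of $(z_t,Az_t)_{t\le T}$ that vanishes if some $\norm{z_t}$ exceeds $2$. Then
\[
  \E[W\,\Xi_T(A)]\le0 .
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: a joint density for the matrix and the answers.}
Let $\xi_t=(\xi_t',\xi_t'')$ be independent standard Gaussian vectors in $\R^{2k}$, independent of $A$. For $\eta>0$, redefine $z_t$, together with a multiplier $\mu_t\in\R^k$, by
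\[
  \Phi_t(z_t,\mu_t)=\eta\xi_t,
  \qquad
  \Phi_t(z,\mu):=\bigl(\nu_tz+A^\top\mu-z_t^0,\ \ \mu-\nabla\Psi^\vartheta_{q_t}(Az)\bigr).
\]
Eliminating $\mu$ shows that the solution is unique. Its first component is $\mathsf u_A(q_t,\nu_t)$ with $z^0_t$ replaced by $z_t^0+\eta(\xi_t'-A^\top\xi_t'')$. By induction on $t$, the original vectors are recovered as $\eta\downarrow0$. By dominated convergence, it suffices to prove the inequality for each $\eta>0$.

Given an invertible $A$ and the earlier answers, $\Phi_t$ is a continuous piecewise affine bijection of $\R^{2k}$. Its Jacobian determinant at almost every $(z_t,\mu_t)$ is
\[
  \det\begin{pmatrix}\nu_tI&A^\top\\-\Lambda_tA&I\end{pmatrix}
  =\det(\nu_tI+A^\top\Lambda_tA),
  \qquad
  \Lambda_t:=\nabla^2\Psi^\vartheta_{q_t}(Az_t).
\]
At breakpoints we define $\Lambda_t$ by right derivatives. Let $\varphi_\eta$ be the density of $\eta\xi_t$. Successive changes of variables show that $A$ and $\mathbf x=(z_t,\mu_t)_{t\le T}$ have joint law
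\begin{equation}\label{eq:joint}
  \Theta J\,\gamma(\dd A)\dd\mathbf x,
  \qquad
  \Theta:=\prod_{t\le T}\varphi_\eta(\Phi_t(z_t,\mu_t)),
  \qquad
  J:=\prod_{t\le T}\det(\nu_tI+A^\top\Lambda_tA).
\end{equation}
For fixed $\mathbf x$, the quantities $q_t$, $\Lambda_t$, $\Theta$, and $W$ depend on $A$ only through the vectors $Az_i$ and $A^\top\mu_i$, $i\le T$.

\medskip
\noindent\textbf{Step 2: the unexplored block.}
Fix $\mathbf x$ as an integration variable in~\eqref{eq:joint}, and consider the integral against $\gamma$. Let $Q$ and $P$ be the orthogonal projections onto
\[
  \operatorname{span}(z_t:t\le T)^\perp
  \qquad\text{and}\qquad
  \operatorname{span}(\mu_t,Az_t:t\le T)^\perp,
\]
respectively. Condition first on $A(I-Q)$, which determines $P$, and then on $(I-P)AQ$. Under $\gamma$, the remaining block $PAQ$ is a centered isotropic Gaussian on $\{\Delta:\Delta=P\Delta Q\}$, with variance $1/k$ in each direction. Write $\E'$ for expectation over this block.

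The conditioning fixes every $Az_t$ and $A^\top\mu_t$, and hence fixes $W$, $\Theta$, and every $\Lambda_t$. It therefore suffices to prove
\begin{equation}\label{eq:fiber}
  \E'[J\,\Xi_T]\le0
  \qquad\text{whenever }\max_t\norm{z_t}\le2 .
\end{equation}

\medskip
\noindent\textbf{Step 3: integration by parts.}
As a function of the block, $J$ is a positive polynomial, so $\chi J$ is Lipschitz with compact support. Gaussian integration by parts with $V=PARQ$ gives
\begin{equation}\label{eq:ibp}
  \E'\Bigl[J\Bigl\{\chi\bigl(k\ip AV-\dv V-\ip{\nabla\log J}{V}\bigr)-\ip{\nabla\chi}{V}\Bigr\}\Bigr]=0,
\end{equation}
where derivatives are taken in the block.

Since $PAz_t=0$ for all $t$, we have $PAQ=PA$. Consequently,
\[
  \ip AV=\tr(PARQA^\top P)=\tr(PARA^\top)=\tr P-\tau^2\tr(P\widetilde R)\ge k-2T-X .
\]
Lemma~\ref{lem:divergence} bounds $\dv V$ by $X^2/\tau^2$.

Where $\chi>0$, we have $\norm{Az_t}\le8$. At most $64/b^2=k/1024$ coordinates of $Az_t$ then have modulus at least $b$. Thus Lemma~\ref{lem:jacobian} applies to each factor of $J$, and
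\[
  \abs{\ip{\nabla\log J}{V}}\le50T\norm V_*\le50T\norm{AR}_* .
\]
Finally, $\abs{\ip{\nabla\chi}{V}}\le4\norm V_\op\le4\norm{AR}_*$ almost everywhere. Since $0\le\chi\le1$, the expression in braces in~\eqref{eq:ibp} is at least $\Xi_T$. This proves~\eqref{eq:fiber}.
\end{proof}

\subsection{Passage to exact projections}

The ball constraint in~\eqref{eq:reduced} needs a separate argument, because its normal can lie in the span of the other active normals. Its Lagrange multiplier is a single number. Two unconstrained solves suffice to certify that number to any prescribed precision.

\begin{lemma}[Exact adaptive projections]\label{lem:exact}
Let $A\sim\gamma$. If a randomized algorithm makes at most $T$ calls to $\cO_A$ and outputs $w\in[0,1]$, then
\[
  \E[w\,\Xi_{2T}(A)]\le0 .
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: continuous algorithms.}
Conditioning on the seed and adding unused calls, we may assume that the algorithm is deterministic and makes exactly $T$ calls. It then consists of $T+1$ Borel maps between Euclidean spaces: the query maps and the output map.

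Apply Lusin's theorem to each map, using the law of its input in the exact run. By the Tietze extension theorem, we obtain continuous maps, still with output in $[0,1]$, whose run agrees with the original one except with arbitrarily small probability. Since $\Xi_{2T}$ is bounded, we may assume that all the maps are continuous.

\medskip
\noindent\textbf{Step 2: a randomized approximation of the oracle.}
Let $0<\vartheta\le1/5$ and $1\le\nu<\nu'$. Write $u=\mathsf u_A(q,\nu)$ and $u'=\mathsf u_A(q,\nu')$. Subtracting the optimality conditions and using convexity gives
\[
  \nu\norm{u-u'}^2\le(\nu'-\nu)\ip{u'}{u-u'} .
\]
Hence $\norm{u'}\le\norm u\le(\nu'/\nu)\norm{u'}$. The points $u_i:=\mathsf u_A(q,(1+\vartheta)^i)$, $i\ge0$, tend to zero and satisfy
\begin{equation}\label{eq:grid}
  \norm{u_i}\le\norm{u_{i-1}}\le(1+\vartheta)\norm{u_i},\qquad i\ge1 .
\end{equation}
Let $\Upsilon$ be continuous and nonincreasing, equal to one on $[0,1]$ and to zero on $[1+\vartheta,\infty)$. The numbers
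\[
  \omega_0:=\Upsilon(\norm{u_0}),
  \qquad
  \omega_i:=\Upsilon(\norm{u_i})-\Upsilon(\norm{u_{i-1}})\quad(i\ge1)
\]
are nonnegative and sum to one. Let $\cO_A^\vartheta$ be the oracle that returns $(u_i,Au_i)$ with probability $\omega_i$.

If $\omega_i>0$, then $u_i$ minimizes $\frac12\norm{z-z^0}^2+\Psi^\vartheta_q(Az)$ over a centered ball of some radius $\varrho\in[(1+\vartheta)^{-1},1+\vartheta]$. For $i=0$, take $\varrho=1+\vartheta$. For $i\ge1$, take $\varrho=\norm{u_i}$ and use~\eqref{eq:grid}.

Now let $\vartheta\downarrow0$ along queries converging to $q$. Compare such a minimizer with $\min\{1,\varrho\}\mathsf z_A(q)$, at which the added penalty vanishes. The comparison shows that every limit point belongs to $\cZ_A$ and solves~\eqref{eq:reduced}. By uniqueness, every sequence of possible answers converges to $\cO_A(q)$.

Let $w^\vartheta$ be the output of the continuous algorithm run with $\cO^\vartheta_A$. Induction over the $T$ calls and dominated convergence give
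\begin{equation}\label{eq:limit}
  \E[w^\vartheta\,\Xi_{2T}]\longrightarrow\E[w\,\Xi_{2T}] .
\end{equation}

\medskip
\noindent\textbf{Step 3: summation over the multipliers.}
Fix $\vartheta$ and a sequence $\mathbf i=(i_1,\dots,i_T)$ of nonnegative integers. Run the algorithm, answering its $t$th call with the index $i_t$. Let $W_{\mathbf i}$ be its output multiplied by the corresponding weights $\omega_{i_1},\dots,\omega_{i_T}$. Then
\begin{equation}\label{eq:sum}
  \E[w^\vartheta\,\Xi_{2T}]=\sum_{\mathbf i}\E[W_{\mathbf i}\,\Xi_{2T}],
\end{equation}
and the series converges absolutely because $\sum_{\mathbf i}W_{\mathbf i}\le1$.

For $i\ge1$, positivity of $\omega_i$ implies $\norm{u_{i-1}}\le(1+\vartheta)^2<3/2$. We may therefore write
\[
  \omega_i=\bigl(\Upsilon(\norm{u_i})-\Upsilon(\norm{u_{i-1}})\bigr)_+
  \min\bigl\{1,(4-2\norm{u_{i-1}})_+\bigr\}.
\]
This exhibits $W_{\mathbf i}$ as a bounded, continuous, nonnegative function of at most $2T$ unconstrained solves with fixed parameters $\nu$. It vanishes if any of these solves has norm greater than $2$. By Lemma~\ref{lem:core} and monotonicity of $\Xi_T$ in $T$, every term in~\eqref{eq:sum} is nonpositive. The conclusion follows from~\eqref{eq:limit}.
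\end{proof}

\subsection{From the resolvent inequality to the testing bound}

\begin{proof}[Proof of Proposition~\ref{prop:oracle}]
Put $a=s^4/100$ and $\tau=a/k$, and take $c_s\le a^3$. Suppose an algorithm satisfies~\eqref{eq:test}. Repeat it independently $\lceil C\log(1/a)\rceil$ times on the same matrix. Let $w$ indicate that the average output is at most $1/2$, and let $T$ be the total query budget. Hoeffding's inequality gives
\[
  \E[w\mid A]\ge1-a^3\ \text{ on }\cH\setminus\cE,
  \qquad
  \E[w\mid A]\le a^3\ \text{ on }\cS_s\setminus\cE .
\]
By Lemma~\ref{lem:gaussian} and~\eqref{eq:gamma-star},
\begin{equation}\label{eq:w-large}
  \E[w\chi]\ge(1-a^3)(0.8-5a^3)\ge0.7 .
\end{equation}

On $\cG\setminus\cS_s$, all singular values exceed $s/k$, so~\eqref{eq:X} gives $X_\tau\le2(a/s)^2X_{s/k}$. Split the expectation over $\cG^c$, $\cE$, $\cS_s\setminus\cE$, and $\cG\setminus\cS_s$. For $k$ large in terms of $s$, Lemma~\ref{lem:gaussian} and~\eqref{eq:gamma-star} yield
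\begin{equation}\label{eq:w-small}
  \E[wX_\tau^2]\le k^2e^{-k/100}+5a^3+4a^3+\frac{16a^4}{s^4}\le11a^3 .
\end{equation}

For small $c_s$ we have $4T\le k$. Insert~\eqref{eq:w-large}, \eqref{eq:w-small}, and~\eqref{eq:moments} into Lemma~\ref{lem:exact}, and divide by $k^2$:
\[
  0.7\Bigl(1-\frac{4T}k\Bigr)
  \le\frac2k+11a+\frac{2(100T+4)}{k}\Bigl(\frac1a+\log\frac{ek}a\Bigr).
\]
Here $11a\le0.11$ and $T\le Cc_s\log(1/a)\,k/\log k$. If $c_s$ is small enough in terms of $s$ and $k\ge1/c_s$, this is a contradiction.
\end{proof}

\section{The Two Families of Targets}\label{sec:targets}

We now prove Proposition~\ref{prop:targets}. We choose $\delta$ first, then large constants $n_0,\kappa_0,M$, and finally
\[
  s:=\min\{n_0^{-1/2},\kappa_0^{-1/2}\}.
\]

\subsection{Spherical fibers}

\begin{proof}[Proof of Proposition~\ref{prop:targets}(a)]
Take $n=n_0k$, and let $d_1=k+2kn$. Every point of $K_A$ satisfies $\norm x^2\le1+4kb^2=:r_0^2$, a universal constant. If $\norm A_\op\le3$, then $\frac b4B\subset K_A$.

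Under the uniform law $\mathsf U$ on $K_A$, the density of $z$ is
\[
  \mathsf p(z)\propto\mathbf 1_{\cZ_A}(z)\,e^{-H(z)},
  \qquad
  H(z):=-n\sum_{i=1}^k\log\bigl(b^2-(Az)_i^2\bigr).
\]
The second derivative of $-\log(b^2-r^2)$ is at least $2/b^2$, and it is at most $32/b^2$ for $\abs r\le3b/4$. Since $\mathsf p$ is even, the covariance bound in Section~\ref{sec:preliminaries} gives
\begin{equation}\label{eq:covariance}
  \E_{\mathsf U}[zz^\top]\preceq\frac{b^2}{2n}(A^\top A)^{-1}.
\end{equation}
For $A\in\cH$, it follows that
\begin{equation}\label{eq:stiff-a}
  \mathsf U(\norm z>\delta)\le\frac{C}{n_0\delta^2}.
\end{equation}

Now let $A\in\cS_s$, and choose a unit vector $v$ with $\norm{Av}\le s/k$. By~\eqref{eq:covariance}, $\E_{\mathsf U}\norm{Az}^2\le b^2/(2n_0)$, so
\[
  \mathsf U(\norm{Az}_\infty>b/2)\le2/n_0 .
\]
Assume $\delta\le1/10$, and let $E=\{z:\norm z\le2\delta,\ \norm{Az}_\infty\le b/2\}$. For $z\in E$ and $\abs\alpha\le1/2$, the points $z\pm\alpha v$ lie in the unit ball and satisfy $\norm{A(z\pm\alpha v)}_\infty\le3b/4$. Hence
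\[
  H(z+\alpha v)+H(z-\alpha v)-2H(z)
  \le\frac{32n}{b^2}\,\alpha^2\norm{Av}^2\le n_0s^2\le1 .
\]
The arithmetic--geometric mean inequality gives $\mathsf p(z+\alpha v)+\mathsf p(z-\alpha v)\ge\mathsf p(z)$. The sets $E\pm5\delta iv$, for integers $1\le i\le1/(10\delta)$, are pairwise disjoint. Integrating over $E$ and summing in $i$ gives $\mathsf U(z\in E)\le20\delta$. Thus
\begin{equation}\label{eq:soft-a}
  \mathsf U(\norm z\le2\delta)\le20\delta+2/n_0 .
\end{equation}

For the Lipschitz penalty, take $g_A=G_1\dist(\cdot,K_A)$ with $G_1=4Md_1/b$. For $A\in\cG$ we have $K_A+tB\subset(1+4t/b)K_A$, and therefore
\[
  \int e^{-g_A}\dd x
  =\int_0^\infty G_1e^{-G_1t}\vol(K_A+tB)\dd t
  \le\frac{M}{M-1}\vol(K_A).
\]
For this penalty and for the indicator, the target $\pi$ consequently satisfies
\[
  \pi(E')\le e^{r_0^2/2}\Bigl(\mathsf U(E')+\frac1{M-1}\Bigr)
\]
for every Borel set $E'$. Choose $\delta$ with $20\delta e^{r_0^2/2}\le0.05$, and then choose $n_0$ and $M$ large. Equations~\eqref{eq:stiff-a} and~\eqref{eq:soft-a} give~\eqref{eq:separating} for all three laws. Finally, $G_1\le Ck^{5/2}$.
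\end{proof}

\subsection{Fibers with an almost constant distance function}

To reduce the Lipschitz constant, we let the Gaussian factor $e^{-f}$ hold each distance $\dist(y_i^\pm,F)$ almost constant. A projection can still change that distance at the usual Euclidean cost. The following lemma is proved in Appendix~\ref{app:frozen}.

\begin{lemma}[An almost constant distance function]\label{lem:frozen}
For every $\theta\ge2$, there are $n\le\theta^C$, a nonempty closed convex set $F_\theta\subset\R^n$, and a number $\bar p\ge\theta$ such that
\[
  \E\exp\bigl(\theta\,\abs{\dist(\xi,F_\theta)-\bar p}\bigr)\le4,
  \qquad \xi\sim N(0,I_n).
\]
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:targets}(b) and (c)]
\textbf{Step 1: construction.}
Set
\[
  \kappa=\kappa_0k^2,
  \qquad
  t_0=\sqrt{2Mk/\kappa},
  \qquad
  G_2=\kappa t_0\le Ck^{3/2}.
\]
Let $h(t)=\kappa t^2/2$ for $t\le t_0$, and continue $h$ linearly with slope $G_2$. Apply Lemma~\ref{lem:frozen} with $\theta=2MkG_2$. Put $\rho=\bar p/b\ge\bar p$ and $F=F_\theta/\rho$, and define
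\[
  g_A(x):=h\bigl(\dist(x,\rho K_A(F))\bigr).
\]
This penalty is $G_2$-Lipschitz, and $n\le k^C$.

Write $p_i^\pm=\dist(y_i^\pm,F_\theta)$. As in Lemma~\ref{lem:simulation}, $\dist(x,\rho K_A(F))=D(z,p)$, where
\[
  D(z,p)^2:=\min_{z'\in\rho\cZ_A}\Bigl\{\norm{z-z'}^2
  +\sum_{i,\pm}\bigl(p_i^\pm-\bar p\mp(Az')_i\bigr)_+^2\Bigr\}.
\]
The function $D$ is the distance to a convex subset of $\R^{3k}$, so it is convex and $1$-Lipschitz.

\medskip
\noindent\textbf{Step 2: comparison with a Gaussian.}
Let
\[
  S:=I-(I+A^\top A)^{-1},
  \qquad
  \Sigma:=(I+\kappa S)^{-1}.
\]
We claim that, if $x_0=(\zeta,0)$ and $\norm\zeta\le2\sqrt k$, the $z$ marginal of the target is within total variation distance $9/M$ of $N(\Sigma\zeta,\Sigma)$.

The marginal density is proportional to $e^{-\norm{z-\zeta}^2/2}\,\E e^{-h(D(z,p))}$, where the $y_i^\pm$ are independent standard Gaussian vectors. By Lemma~\ref{lem:frozen} and Jensen's inequality,
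\[
  \E\exp\Bigl(G_2\sum_{i,\pm}\abs{p_i^\pm-\bar p}\Bigr)\le4^{2kG_2/\theta}=4^{1/M}.
\]
Another application of Jensen's inequality bounds the same expectation with the opposite sign below by $4^{-1/M}$. Hence $\E e^{-h(D(z,p))}$ is within a factor $4^{1/M}$ of $e^{-h(D(z,\bar p\mathbf 1))}$, uniformly in $z$. The marginal is therefore within total variation distance $1-16^{-1/M}\le3/M$ of the law with potential
\[
  U(z):=\tfrac12\norm{z-\zeta}^2+h(D(z,\bar p\mathbf 1)).
\]

At $p=\bar p\mathbf 1$, the objective defining $D^2$ is $\norm{z-z'}^2+\norm{Az'}^2$. Its unconstrained minimizer $z'=(I+A^\top A)^{-1}z$ satisfies $\norm{z'}\le\norm z$ and $\norm{Az'}\le\norm z/2$. This point lies in $\rho\cZ_A$ when $\norm z\le\bar p$. For such $z$, we get $D(z,\bar p\mathbf 1)^2=z^\top Sz$.

The law $N(\Sigma\zeta,\Sigma)$ has potential $U_0(z)=\frac12\norm{z-\zeta}^2+\frac\kappa2z^\top Sz$. If either $U(z)$ or $U_0(z)$ is at most $Mk$, then $\norm z\le2\sqrt k+\sqrt{2Mk}\le\bar p$ and $z^\top Sz\le t_0^2$. In that case $U(z)=U_0(z)$. Thus the sets $\{U\le Mk\}$ and $\{U_0\le Mk\}$ coincide, as do the two laws conditioned on this set.

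Both potentials are nonnegative, convex, and at most $2k$ at the origin. By~\eqref{eq:energy}, each law gives the complement of this set probability at most $3/M$. This proves the claim.

\medskip
\noindent\textbf{Step 3: separation.}
The eigenvalues of $\Sigma$ are $\{1+\kappa\sigma_i^2/(1+\sigma_i^2)\}^{-1}$, where $\sigma_i=\sigma_i(A)$. For $A\in\cH$,
\[
  \tr\Sigma^2\le\tr\Sigma\le\frac{k+\norm{A^{-1}}_F^2}{\kappa}\le\frac C{\kappa_0}.
\]
For $A\in\cS_s$, the largest eigenvalue of $\Sigma$ is at least $(1+\kappa_0s^2)^{-1}\ge1/2$. If $Z$ has law $N(0,\Sigma)$ or $N(0,\Sigma^2)$, it follows that
\begin{equation}\label{eq:gaussian-separates}
  \E\phi(Z)\le\frac C{\kappa_0\delta^2}\ \text{ on }\cH,
  \qquad
  \E\phi(Z)\ge1-4\delta\ \text{ on }\cS_s .
\end{equation}
For large $\kappa_0$ and $M$, Step~2 with $\zeta=0$ now proves (b).

For (c), consider two laws with covariance at most $I$ and total variation distance at most $\alpha\le1/2$. Couple them so that they agree on an event of probability at least $1-\alpha$. Conditioning on this event moves each mean by at most $\sqrt{\alpha/(1-\alpha)}$, so their means differ by at most $3\sqrt\alpha$. Both laws in Step~2 have covariance at most $I$. Hence $\norm{\bar z_A(\zeta)-\Sigma\zeta}\le9/\sqrt M$ whenever $\norm\zeta\le2\sqrt k$. For standard Gaussian $\zeta$,
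\[
  \bigl\lvert\E\phi(\bar z_A(\zeta))-\E\phi(\Sigma\zeta)\bigr\rvert
  \le\frac9{\delta\sqrt M}+e^{-k/2}.
\]
Since $\Sigma\zeta\sim N(0,\Sigma^2)$, statement (c) follows from~\eqref{eq:gaussian-separates}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

An exact proximal operator removes the cost of a convex nonsmooth term in optimization, but it does not do so in sampling. Even when one evaluation finds the mode, a sample can require $\widetilde\Omega(\sqrt d)$ or $\widetilde\Omega((G/\sqrt m)^{2/3})$ evaluations. Some polynomial dependence on the model parameters is therefore unavoidable for MYULA and for every other method using the same oracle. The exact exponents remain open. So does the corresponding question for proximal operators in adaptively chosen metrics.

\appendix

\section{Estimates for Square Gaussian Matrices}\label{app:gaussian}

\begin{proof}[Proof of Lemma~\ref{lem:gaussian}]
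The Gaussian singular value bounds of \citet[Theorem~II.13]{DS2001} state that, for $u\ge0$,
\[
  \Pp(\norm A_\op>2+u)\le e^{-ku^2/2},
  \qquad
  \Pp\bigl(\smin(A_S)<1-\sqrt{\abs S/k}-u\bigr)\le e^{-ku^2/2}.
\]
There are at most $(1000e)^{k/1000}\le e^{0.008k}$ sets with $\abs S\le k/1000$. Taking $u=1$ and $u=1/4$, respectively, gives $\gamma(\cG^c)\le e^{-k/2}+e^{0.008k-k/32}\le e^{-k/100}$.

Let $\xi\sim N(0,I_k)$ and $\xi_0\sim N(0,1)$ be independent of each other and of $A$. The norm of a column of $A^{-1}$ is the reciprocal of the distance from one row of $A$ to the span of the others. By rotation invariance, $\norm{A^{-1}\xi}$ therefore has the law of $\sqrt k\,\norm\xi/\abs{\xi_0}$. Given $A$, the Paley--Zygmund inequality shows that $\norm{A^{-1}\xi}\ge\frac12\norm{A^{-1}}_F$ with probability at least $3/16$. Thus
\[
  \Pp(\norm{A^{-1}}_F>100k)
  \le\frac{16}3\,\Pp\Bigl(\abs{\xi_0}\le\frac{\norm\xi}{50\sqrt k}\Bigr)
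  \le\frac{16}{150},
\]
and $\gamma(\cH)\ge4/5$ for large $k$.

The field $A\mapsto AR_\tau$ is smooth and bounded, with bounded derivative. Gaussian integration by parts and Lemma~\ref{lem:divergence}, with $P=Q=I$, give
\[
  k\,\E[k-X_\tau]=\E\bigl[X_\tau^2/\tau^2-\norm{AR_\tau}_F^2\bigr].
\]
Since $\norm{AR_\tau}_F^2\le X_\tau/\tau^2$, we obtain $\E X_\tau^2\le\E X_\tau+k^2\tau^2$. This implies $(\E X_\tau^2)^{1/2}\le1+k\tau$.

Finally, for $\sigma\ge0$,
\[
  \frac\sigma{\sigma^2+\tau^2}\le\frac2{\sigma+\tau}
  \le2\int_\tau^\infty\frac{\dd u}{\sigma^2+u^2}.
\]
Sum over the singular values. Using $\E X_u\le1+ku$ for $u\le1$ and $X_u\le k$ for $u>1$, we get
\[
  \E\norm{AR_\tau}_*\le2\int_\tau^\infty\frac{\E X_u}{u^2}\dd u
  \le\frac2\tau+2k\log\frac1\tau+2k .\qedhere
\]
\end{proof}

\section{Construction of the Almost Constant Distance Function}\label{app:frozen}

\begin{proof}[Proof of Lemma~\ref{lem:frozen}]
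\textbf{Step 1: a polyhedron close to almost every Gaussian point.}
For a large universal constant $C_1$, set
\[
  \ell=\lceil C_1\theta^2\rceil,\quad
  t=\ell^4,\quad
  L=\lfloor e^{t^2/2}\rfloor,\quad
  \omega=(\ell t)^{-2},\quad
  n_1=4t^2/\omega^2 .
\]
There are unit vectors $a_1,\dots,a_L\in\R^{n_1}$ with $\abs{\ip{a_i}{a_j}}\le\omega$ for $i\ne j$. Indeed, for independent normalized sign vectors, each pair fails with probability at most $2e^{-2t^2}$. Define
\[
  F_0:=\{y\in\R^{n_1}:\ \ip{a_j}{y}\le t\text{ for all }j\}.
\]
Let $y$ be standard Gaussian, and put $v_j=(\ip{a_j}y-t)_+$ and $v=\sum_jv_j$.

A sum of $i\le\ell$ distinct vectors $a_j$ has squared norm at most $i(1+i\omega)$. The probability that $i$ specified constraints are all violated is therefore at most
\begin{equation}\label{eq:violations}
  \exp\Bigl(-\frac{it^2}{2(1+i\omega)}\Bigr)
  \le\exp\Bigl(-\frac{it^2}2+\frac{i^2\omega t^2}2\Bigr)\le2L^{-i}.
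\end{equation}
Hence at least $\ell$ constraints are violated with probability at most $2/\ell!$. Also
\[
  \Pp\bigl(\max_jv_j>\ell/t\bigr)\le Le^{-(t+\ell/t)^2/2}\le e^{-\ell},
  \qquad
  \Pp(\norm y>2\sqrt{n_1})\le e^{-n_1/2}.
\]
Outside an event of probability at most $4e^{-\ell}$, we thus have $v\le\ell^{-2}$ and $\norm y\le2\sqrt{n_1}$.

In that case, let $y'=y-\sum_jv_ja_j$. Then $\norm{y-y'}\le v$, and $\ip{a_j}{y'}\le t+\omega v$ for all $j$. It follows that $y'/(1+\omega v/t)\in F_0$, so
\begin{equation}\label{eq:close}
  \dist(y,F_0)\le v+3\sqrt{n_1}\,\frac{\omega v}t=7v\le\beta:=7\ell^{-2}.
\end{equation}

\medskip
\noindent\textbf{Step 2: a lower bound on the second moment.}
Let $Z$ count the indices with $v_j\ge1/t$. Gaussian tail estimates give $c/t\le\E Z\le1$, and~\eqref{eq:violations} with $i=2$ gives $\E Z^2\le3$. By the second moment method, $\Pp(\dist(y,F_0)\ge1/t)\ge ct^{-2}$. Since $\beta\ge1/t$,
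\[
  \varsigma:=\E\min\{\dist(y,F_0),\beta\}^2\ge ct^{-4}.
\]

\medskip
\noindent\textbf{Step 3: taking products.}
Let $r=\lceil\theta^2/\varsigma\rceil$, let $F_\theta$ be the product of $r$ copies of $F_0$, and set $\bar p=\sqrt{r\varsigma}\ge\theta$. The dimension $n=rn_1$ is at most $\theta^C$.

Write $\Delta=\dist(\xi,F_\theta)$. Then $\Delta^2$ is a sum of $r$ independent copies of $\dist(y,F_0)^2$. By~\eqref{eq:close}, truncating each term at $\beta^2$ changes the sum with probability at most $4re^{-\ell}$. The truncated sum has mean $\bar p^2$. The multiplicative Chernoff bound gives
\begin{align*}
  \Pp\bigl(\abs{\Delta-\bar p}>1/\theta\bigr)
  &\le\Pp\bigl(\abs{\Delta^2-\bar p^2}>\bar p/\theta\bigr)\\
  &\le4re^{-\ell}+2e^{-1/(3\theta^2\beta^2)}
  \le e^{-2\theta^2-3},
\end{align*}
where the last step uses $r\le C\theta^2\ell^{16}$ and a large choice of $C_1$.

In particular, a median of $\Delta$ is within $1/\theta$ of $\bar p$. Since $\Delta$ is a $1$-Lipschitz function of $\xi$, Gaussian concentration about the median yields $\E e^{2\theta\abs{\Delta-\bar p}}\le2e^{2\theta^2+2}$. By Cauchy--Schwarz,
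\[
  \E e^{\theta\abs{\Delta-\bar p}}
  \le e+\bigl(e^{-2\theta^2-3}\cdot2e^{2\theta^2+2}\bigr)^{1/2}\le4 .\qedhere
\]
\end{proof}

\end{document}
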